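# Max Pooling Contracts Non-Obtuse Angles Least among Convex Poolings with Large Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

At initialization, a pooling layer pushes the cosine similarity of two features towards 1. We ask how much of this contraction a better pooling rule could avoid. We consider a random relu fully connected layer followed by any monotone, convex, homogeneous, permutation-invariant pooling with window size $n$. We prove that for all sufficiently large $n$, and every input angle in $(0,\pi/2]$, max pooling is the unique rule, up to scale, that minimizes the mean cosine similarity. The inequality is exact and comes with a stability estimate. At any fixed nonzero input angle, the largest possible gap between the similarity and 1 is $(1+o(1))\pi^2/(24\log^2 n)$. The same limit holds for convolutional layers with fixed kernel size on independent Gaussian images. Examples show that exact optimality fails for windows of size two, for antipodal inputs, and without convexity.

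## 1 Introduction

A randomly initialized network distorts the geometry of its inputs before any training takes place. A relu layer replaces a cosine similarity $\rho$ by the arccosine kernel $\hat r(\rho)$ (Cho & Saul, 2009; Daniely et al., 2016). Repeating this map drives angles to zero (Jakub & Nica, 2024), and for convolutional layers the distortion depends on the images (Nachum et al., 2022).

The paper *Contraction Property of Pooling Layer* (Anonymous, n.d.) identifies pooling as a stronger source of contraction. For a fully connected layer and windows of size $n$, it bounds one minus the output similarity by $O(1/n)$ under average pooling and by $O(1/\log n)$ under max pooling. Its authors suspect that the second bound is not optimal.

These are only two of many rules. Practitioners also use $\ell_p$ norms, means of the largest entries, and learned mixtures (Gulcehre et al., 2014; Lee et al., 2016). One might hope that some rule in this family keeps inputs further apart than max pooling does. We show that for large windows and non-obtuse angles none does.

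### 1.1 Contribution

1. We prove that, in a fully connected network with large windows and non-obtuse input angles, max pooling has exactly the smallest mean similarity among convex poolings (Theorem 4.1).
2. We determine the best possible contraction rate over this class, including the constant, at every fixed nonzero angle (Theorem 4.2 and Corollary 4.3).
3. We transfer this rate to convolutional networks with fixed kernel size and independent Gaussian images (Theorem 4.4).
4. We give examples in which max pooling loses once a hypothesis is removed (Section 3).

### 1.2 Related work

Boureau et al. (2010) compare average and max pooling through the means and variances of pooled features. For orthogonal inputs, our problem is to maximize the relative variance $\operatorname{Var}f/(\mathbb Ef)^2$ over a cone of convex functions of a Gaussian vector.

For norms, this parameter was studied by Paouris & Valettas (2019), who note that the Euclidean norm minimizes it. Paouris, Valettas & Zinn (2017) estimate it for $\ell_p$ norms. The closest upper bounds are due to Tikhomirov (2018) and Paouris & Valettas (2018). Using Talagrand's $L_1$–$L_2$ inequality, they obtain concentration at relative scale $1/\log n$ for suitably positioned unconditional norms. The second paper also treats permutation-invariant Lipschitz functions. Thus the order $\log^{-2}n$ is already familiar. These estimates lose a constant factor and do not identify a maximizer. Our contribution is the exact maximizer, simultaneously at all non-obtuse angles.

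The asymptotics for max pooling alone follow from classical extreme value theory (Sibuya, 1960; Pickands, 1968). Ding, Eldan & Zhai (2015) give related lower bounds on the fluctuations of Gaussian maxima. The exchange argument in Lemma A.1 is of the kind used by Hollander, Proschan & Sethuraman (1977).

### 1.3 Notation

| Symbol | Meaning |
|---|---|
| $r$ | The relu, applied entrywise |
| $\rho(x,y)$ | The cosine similarity of $x$ and $y$ |
| $\bar\rho(U,U')$ | The mean similarity $\mathbb E\langle U,U'\rangle/(\mathbb E\lVert U\rVert^2\,\mathbb E\lVert U'\rVert^2)^{1/2}$ |
| $\hat r(\rho)$ | $\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)/\pi$ |
| $M(z)$ | $\max(0,z_1,\dots,z_n)$ |
| $e_1,\ \mathbf 1$ | The first basis vector and the all-ones vector |
| $\varphi,\ \Phi$ | The standard normal density and distribution function |
| $\mathbb E[U;A]$ | $\mathbb E[U1_A]$ |
| $c,\ C$ | Positive absolute constants, which may change between lines |

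## 2 The problem setting

A **convex pooling** is a nonzero function $P:[0,\infty)^n\to[0,\infty)$ that is convex, positively homogeneous of degree one, nondecreasing in each entry, and invariant under permutations. The class contains max pooling $\mathcal M$, average pooling $\mathcal A$, $\ell_p$ pooling for $p\ge1$, and the mean of the $j$ largest entries. It is closed under positive combinations and maxima. We write $f=P\circ r$.

The fully connected network (FCN) has independent weight blocks $W^1,\dots,W^m\in\mathbb R^{n\times d_{in}}$ with i.i.d. standard normal entries. The **pooling feature** of a nonzero input $x$ is
$$P_x=\big(f(W^1x),\dots,f(W^mx)\big).$$
If $\rho(x,y)=\rho$, then $\bar\rho(P_x,P_y)$ equals
$$\kappa_P(\rho):=\frac{\mathbb E[f(X)f(Y)]}{\mathbb E f(X)^2},$$
where $X,Y$ are jointly Gaussian standard vectors in $\mathbb R^n$ with cross-covariance $\rho I_n$. This number does not depend on $m$. It is also the almost sure limit of $\rho(P_x,P_y)$ as $m\to\infty$. A smaller $\kappa_P$ means less contraction.

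We measure the departure of $P$ from max pooling by
$$\varepsilon(P):=\frac{\mathbb E[f(X)M(X)]}{P(e_1)\,\mathbb EM(X)^2}-1 .$$
Monotonicity gives $f\ge P(e_1)M$. Hence $\varepsilon(P)\ge0$, with equality exactly when $P$ is a multiple of $\mathcal M$.

For the convolutional network (CNN), let $W$ be a $k\times k$ kernel and let $x,y$ be $d\times d$ images. All their entries are independent standard normals. Convolution is circular with stride one, and pooling is global, so $n=d^2$. Following Anonymous (n.d.), we average over both the kernel and the images:
$$\mathcal C_P:=\frac{\mathbb E[f(W*x)f(W*y)]}{\mathbb Ef(W*x)^2}.$$

## 3 Evidence from examples

### 3.1 Does max pooling always contract least?

It does not. The following exact computations explain the hypotheses of our main theorem.

**Small windows.** Expanding the product of two averages gives
$$\kappa_{\mathcal A}(\rho)=\frac{\pi\hat r(\rho)+n-1}{\pi+n-1}.$$
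For $n=2$, polar coordinates give $\mathbb EM=(2+\sqrt2)/\sqrt{8\pi}$ and $\mathbb EM^2=\frac34+\frac1{2\pi}$. Therefore
$$\kappa_{\mathcal A}(0)=\frac2{\pi+1}\approx0.483<0.510\approx\frac{3+2\sqrt2}{3\pi+2}=\kappa_{\mathcal M}(0).$$

**Antipodal inputs.** For $n\ge2$, take $P(z)=\max\{\max_iz_i,\ \sum_iz_i/(n-\frac12)\}$. Then $f(z)$ differs from $M(z)$ only if all entries of $z$ are positive, in which case $f(-z)=0$. So $f(X)f(-X)=M(X)M(-X)$, which has positive mean, while $\mathbb Ef^2>\mathbb EM^2$. Hence $\kappa_P(-1)<\kappa_{\mathcal M}(-1)$.

**Nonconvex rules.** For odd $n$, median pooling has every defining property except convexity. By Cauchy–Schwarz, it satisfies $\kappa_P(0)\le\mathbb P(f(X)>0)=\frac12$. Its similarity does not even tend to 1.

## 4 Theoretical analysis of the contraction

The main result is a lower bound on the similarity that holds for every convex pooling.

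**Theorem 4.1.** *There are absolute constants $n_0$ and $c>0$ such that, for the FCN with $n\ge n_0$, every convex pooling $P$ and every $\rho\in[0,1)$,*
$$1-\kappa_P(\rho)\le\big(1-c\min\{1,\varepsilon(P)\}\big)\big(1-\kappa_{\mathcal M}(\rho)\big).$$
*In particular $\kappa_P(\rho)\ge\kappa_{\mathcal M}(\rho)$, with equality only if $P$ is a multiple of max pooling.*

The threshold $n_0$ depends on neither $P$ nor the angle. This uniformity is the main difficulty. A convex pooling may differ from max pooling only on an event of arbitrarily small probability, so the proof cannot discard an event merely because it is rare. Instead, we weight the Gaussian measure by the difference of the two poolings and estimate every error relative to that weight.

Next we evaluate the extremal value.

**Theorem 4.2.** *For the FCN and each fixed $\rho\in[-1,1)$,*
$$1-\kappa_{\mathcal M}(\rho)=(1+o(1))\frac{\pi^2}{24\log^2n}\qquad(n\to\infty).$$
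*For large $n$, uniformly in $\rho\in[0,1)$, the left side is within constant factors of $\min\{(1-\rho)/\log n,\ 1/\log^2n\}$.*

Thus, for mean similarity, the bound $O(1/\log n)$ of Anonymous (n.d.) improves by exactly one logarithm. The next statement shows that changing the pooling cannot improve the leading term, even at obtuse angles.

**Corollary 4.3.** *For the FCN with $n\ge n_0$, every convex pooling satisfies $\kappa_P(\rho)\ge\kappa_{\mathcal M}(\rho)-2\pi/n$ for $\rho\in[-1,0)$. For each fixed $\rho\in[-1,1)$, the supremum over convex poolings satisfies*
$$\sup_P\big(1-\kappa_P(\rho)\big)=(1+o(1))\frac{\pi^2}{24\log^2n}.$$

In a CNN, overlapping patches make the pooled entries dependent. For Gaussian images this has only a polynomially small effect.

**Theorem 4.4.** *For the CNN on independent Gaussian images, fix the kernel size $k$. There is $c_k>0$ such that, for all sufficiently large $d$ and every convex pooling $P$,*
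$$|\mathcal C_P-\kappa_P(0)|\le n^{-c_k}.$$
*Consequently both $\sup_P(1-\mathcal C_P)$ and $1-\mathcal C_{\mathcal M}$ equal $(1+o(1))\pi^2/(96\log^2d)$.*

## 5 Discussion and limitation

The proof gives a very large $n_0$, which we have not computed. Theorem 4.1 therefore does not rank poolings at the window sizes common in practice. Section 3 shows that the ranking of average and max pooling does change with the window size.

Theorem 4.4 concerns random images, and some assumption on the images is necessary. With circular convolution, a nonzero constant image and its negative have orthogonal pooling features for every $P$.

Our exchange argument uses invariance under all permutations. We do not know whether the constant $\pi^2/24$ remains optimal for rules that are only translation invariant. We also make no claim about trained weights.

## 6 Conclusion

In a random fully connected layer with large windows, max pooling preserves non-obtuse angles better than any other convex pooling. Even so, it leaves a similarity gap of only about $\pi^2/(24\log^2n)$. Avoiding this contraction requires leaving the class of convex poolings or changing another part of the layer.

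## References

- Anonymous. Contraction property of pooling layer. Manuscript under double-blind review, n.d.
- R. Arratia, L. Goldstein, and L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.*, 17, 1989.
- Y-L. Boureau, J. Ponce, and Y. LeCun. A theoretical analysis of feature pooling in visual recognition. *ICML*, 2010.
- Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. *NeurIPS*, 2016.
- J. Ding, R. Eldan, and A. Zhai. On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.*, 43, 2015.
- C. Gulcehre, K. Cho, R. Pascanu, and Y. Bengio. Learned-norm pooling for deep feedforward and recurrent neural networks. *ECML PKDD*, 2014.
- T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56, 1960.
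- M. Hollander, F. Proschan, and J. Sethuraman. Functions decreasing in transposition and their applications in ranking problems. *Ann. Statist.*, 5, 1977.
- C. Jakub and M. Nica. Depth degeneracy in neural networks: vanishing angles in fully connected ReLU networks on initialization, 2024. arXiv:2302.09712.
- C.-Y. Lee, P. Gallagher, and Z. Tu. Generalizing pooling functions in convolutional neural networks: mixed, gated, and tree. *AISTATS*, 2016.
- I. Nachum, J. Hązła, M. Gastpar, and A. Khina. A Johnson–Lindenstrauss framework for randomly initialized CNNs. *ICLR*, 2022.
- G. Paouris and P. Valettas. Dichotomies, structure, and concentration in normed spaces, 2018. arXiv:1708.05149.
- G. Paouris and P. Valettas. Variance estimates and almost Euclidean structure, 2019. arXiv:1703.10244.
- G. Paouris, P. Valettas, and J. Zinn. Random version of Dvoretzky's theorem in $\ell_p^n$, 2017. arXiv:1510.07284.
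- J. Pickands. Moment convergence of sample extremes. *Ann. Math. Statist.*, 39, 1968.
- M. Sibuya. Bivariate extreme statistics, I. *Ann. Inst. Statist. Math.*, 11, 1960.
- K. Tikhomirov. Superconcentration, and randomized Dvoretzky's theorem for spaces with 1-unconditional bases, 2018. arXiv:1702.00859.

## A Preliminaries

In Appendices A–C we assume $\rho\in[0,1)$ and normalize $P(e_1)=1$. We fix a sufficiently small absolute constant $\delta\in(0,1/100)$ and then take $n$ large in terms of $\delta$ alone. The constants $c,C$ do not depend on $\delta$. Set
$$R=\sqrt{2\log n},\quad \ell=1-\rho,\quad \ell_0=\min\Big\{\ell,\frac1{64R^2}\Big\},\quad K=\lceil n^{8\delta}\rceil,\quad J=\lceil n^{10\delta}\rceil .$$
Functions on $\mathbb R^n$ are integrated against the standard Gaussian measure, and statements about gradients hold almost everywhere. In pointwise statements we relabel coordinates so that $z_1>\dots>z_n$, and we write $g_j=z_1-z_j$.

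We use two classical facts. The first is the inequality of Harris (1960): coordinatewise nondecreasing functions of independent variables have nonnegative covariance. The second is
$$\mathbb EM\le R,\qquad \mathbb EM\sim R,\qquad \operatorname{Var}M\sim\frac{\pi^2}{6R^2}. \tag{1}$$
The asymptotics follow from the Gumbel limit with convergence of moments (Pickands, 1968).

Let $Z$ be an independent standard Gaussian vector. Define
$$T_tu(z)=\mathbb Eu\big(tz+\sqrt{1-t^2}Z\big),\qquad b^u=\int_\rho^1T_t\nabla u\,dt.$$
For locally Lipschitz functions with polynomially bounded gradients, the Hermite expansion and the identity $1-\rho^j=\int_\rho^1jt^{j-1}dt$ give
$$\mathcal E(u',u):=\mathbb E[u'(u-T_\rho u)]=\mathbb E\langle\nabla u',b^u\rangle. \tag{2}$$
This form is symmetric, and $1-\kappa_P(\rho)=\mathcal E(f,f)/\mathbb Ef^2$.

Call a vector field $\xi$ **ordered** if it is nonnegative, commutes with permutations, and satisfies $\xi_i(z)\ge\xi_j(z)$ whenever $z_i>z_j$.

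Let $\psi=\nabla f$ and $\gamma=\mathbb Ef/\mathbb EM$. Convexity and homogeneity give $\langle\psi(z),z'\rangle\le f(z')$, with equality at $z'=z$. Taking $z'$ to be a transposition of $z$, and using monotonicity, shows that $\psi$ is ordered. Taking $z'$ to be a basis vector gives $\psi_i\le1$. Also $\psi_i=0$ where $z_i<0$.

Averaging over permutations gives $f(z)\ge P(\mathbf 1)\frac1n\sum_ir(z_i)$. Hence
$$\|\psi\|_1\le P(\mathbf 1)\le\sqrt{2\pi}\,\mathbb Ef\le3\gamma R,\qquad M\le f\le3\gamma RM. \tag{3}$$
Jensen's inequality gives
$$f-T_\rho f\le\ell f. \tag{4}$$

The expected number of $n-1$ standard normals that fall in $((1-6\delta)R,(1-2\delta)R]$ is $n^{12\delta-36\delta^2-o(1)}\ge n^{11\delta}$. By Chebyshev's inequality,
$$\mathbb P\big(\text{fewer than $J$ of them exceed }(1-6\delta)R\big)\le n^{-\delta}. \tag{5}$$
The same bound holds if each variable is conditioned to be at most $w$, for any $w\ge(1-2\delta)R$.

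By (5), the $J$-th largest entry of $r(X)$ has mean at least $(1-7\delta)R$. Substitute the sorted vector $r(X)$ for $z'$ above and take expectations. This yields
$$\sum_{j\le J}\psi_j\le(1+8\delta)\gamma,\qquad \psi_J\le2\gamma/J. \tag{6}$$

**Lemma A.1.** *Let $\xi$ be a bounded ordered field and $t\in[0,1)$. Then $T_t\xi$ is ordered. If also $\|\xi\|_1\le L$ and $\xi=0$ on $\{M=0\}$, then $(T_t\xi)_1\le L\,(T_t\nabla M)_1$ at every sorted point $z$.*

*Proof.* The density of $Y=tz+\sqrt{1-t^2}Z$ is a symmetric function of $y$ times $\exp(t\langle z,y\rangle/(1-t^2))$. If $z_i>z_j$ and $y_i>y_j$, exchanging $y_i$ and $y_j$ cannot increase this density. Pairing the two points gives $\mathbb E[\xi_i(Y)-\xi_j(Y)]\ge0$. Nonnegativity and commutation with permutations are inherited from $\xi$.

Now condition on the unordered set of entries of $Y$. This determines the sorted entries of $\xi(Y)$. Exchanging the values of ranks 1 and $j$ shows that $Y_1$ is at least as likely to have rank 1 as rank $j$. So the conditional mean of $\xi_1(Y)$ is at most $L\,1_{\{M(Y)>0\}}$ times the conditional probability of rank 1. ∎

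For sorted $z$ with $z_1>0$, and with $Y$ as in this proof, write
$$a_j(t)=(T_t\nabla M)_j(z)=\mathbb P\big(Y_j=M(Y)>0\big),\qquad b_j=\int_\rho^1a_j\,dt,\qquad \beta=\int_{1-\ell_0}^1a_1\,dt.$$
Put $V=\mathcal E(M,M)=\mathbb E[b_1;M>0]$ and $V_0=\mathbb E[\beta;M>0]$.

**Lemma A.2.** *We have $\ell_0/16\le V_0\le V\le C\ell_0$. In particular $V_0\ge cV$ and $V\ge c\ell/R^2$.*

*Proof.* By (1) and (2), $V_0\le V\le\min\{\ell,\operatorname{Var}M\}\le C\ell_0$.

Let $Y=(1-\ell_0)X+sZ$, where $s^2=1-(1-\ell_0)^2\ge\ell_0$. By (2) and exchangeability of $X$ and $Y$, we have $V_0=\mathbb E(M(Y)-M(X))_+^2$. Convexity gives
$$M(Y)-M(X)\ge s\langle\nabla M(X),Z\rangle-\ell_0M(X).$$
Therefore $\sqrt{V_0}\ge s/2-2R\ell_0\ge\sqrt{\ell_0}/4$. ∎

**Lemma A.3.** *For sorted $z$ with $z_1>0$,*
$$b_1-b_j\ge c\,b_1\min\{1,g_j\},\qquad b_1-b_2\ge c\,\beta\min\{1,Rg_2\}.$$
*If $z_1\ge1$ and $g_K\ge1$, then $b_1\ge\ell n^{-9\delta}$.*

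*Proof.* Let $s=\sqrt{1-t^2}$ and $\lambda=\varphi/\Phi$. Then
$$a_j(t)=\int_0^\infty\frac1s\,\lambda\Big(\frac{y-tz_j}s\Big)\prod_i\Phi\Big(\frac{y-tz_i}s\Big)dy.$$
The function $\lambda$ is decreasing, and $-(\log\lambda)'(v)=v+\lambda(v)\ge1/3$ for $v\ge0$. The range $y\ge tz_1$ carries at least half of $a_1$, because its integrand is a Gaussian density centered at $tz_1$ times a nondecreasing function. Hence
$$a_1-a_j\ge\tfrac12a_1\big(1-e^{-tg_j/(3s)}\big). \tag{7}$$

The event defining $a_1$ is $\{Z_j-Z_1\le(t/s)g_j\text{ for all }j,\ Z_1>-(t/s)z_1\}$, which grows with $t$. So the upper half of $[\rho,1]$ carries at least half of $b_1$. There $t/s\ge1/2$, and (7) gives the first claim. On $[1-\ell_0,1)$ we have $t/s\ge4R$, and (7) gives the second.

On that last interval, the additional hypotheses imply that each of the events $\{Y_1\le0\}$ and $\{Y_j\ge Y_1\}$, $j\ge K$, has probability at most $n^{-8}$. Thus $Ka_1\ge\sum_{j<K}a_j\ge1/2$, and $b_1\ge\ell_0/(2K)\ge\ell n^{-9\delta}$. ∎

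## B Proof of Theorem 4.1

Let $h=f-M\ge0$, so that $\varepsilon=\varepsilon(P)=\mathbb E[hM]/\mathbb EM^2$. The main estimate, proved in Appendix C, is the following.

**Proposition B.1.** *There is an absolute constant $c_1\in(0,1)$ such that, for all large $n$ and every $P$ with $\gamma\le2$,*
$$\mathcal E(h,M+f)\le(1+\gamma-c_1)V\varepsilon .$$

*Proof of Theorem 4.1.* Cauchy–Schwarz gives $\mathbb Ef^2\ge(1+\varepsilon)^2\mathbb EM^2$. It therefore suffices to prove
$$\mathcal E(f,f)\le(1-c\min\{1,\varepsilon\})(1+\varepsilon)^2V. \tag{8}$$
Harris' inequality gives $\mathbb E[fM]\ge\mathbb Ef\,\mathbb EM$. By (1), it follows that $\gamma\le(1+\delta)(1+\varepsilon)$.

Suppose first that $\varepsilon\le1/2$. Then $\gamma\le1+\varepsilon+2\delta\le2$, and
$$\mathcal E(f,f)=V+\mathcal E(h,M+f)\le\big((1+\varepsilon)^2-(c_1-2\delta)\varepsilon\big)V.$$
This proves (8) when $\delta\le c_1/4$.

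Now suppose that $\varepsilon>1/2$. Apply Proposition B.1 to $(1-\theta)\mathcal M+\theta P$, divide by $\theta$, and let $\theta\downarrow0$. We obtain $\mathcal E(h,M)\le(1-c_1/2)V\varepsilon$, and hence
$$\mathcal E(M,f)\le(1-c_1/6)(1+\varepsilon)V.$$
By Lemma A.1, $b^f$ is ordered. Split $\langle\psi,b^f\rangle$ at rank $J$ and use (3) and (6):
$$\mathcal E(f,f)\le(1+8\delta)\gamma\,\mathcal E(M,f)+6\gamma^2R\ell/J.$$
The last term is $o(\gamma^2V)$ by Lemma A.2. So $\mathcal E(f,f)\le(1-c_1/6+C\delta)(1+\varepsilon)^2V$, which proves (8) for small $\delta$. ∎

## C Proof of Proposition B.1

We may assume $\mathbb Eh>0$. Put $u=M+f$, and let $q=h/M$ on $\{M>0\}$. Define
$$w_0=(1-2\delta)R,\qquad w_1=(1-\delta)R,\qquad \eta=\ell R^{-4}\,\mathbb Eh,$$
and, in sorted coordinates,
$$D(z)=\max\{z_1-(1+\delta)R,\ \ z_K-(1-3\delta)R,\ \ (1-6\delta)R-z_J\}.$$
The **irregular set** is $\mathcal B=\{M>w_0,\ D>0\}$.

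When we condition on $M=w>0$, we put the maximum in the first coordinate and leave the others unsorted. They are then independent normals conditioned to be at most $w$, and $h$ and $q$ are nondecreasing functions of them.

### C.1 Two lemmas

**Lemma C.1.** *For $t\in[0,1)$, the functions $q$ and $a_1(t)$ have nonpositive covariance conditionally on $M>w_0$.*

*Proof.* Given $M=w$, the function $a_1(t)$ is nonincreasing in the other coordinates. By Harris' inequality, its conditional covariance with $q$ is nonpositive. It remains to show that, for $w\ge2$, $\mathbb E[a_1(t)\mid M=w]$ is nondecreasing and $\mathbb E[q\mid M=w]$ is nonincreasing.

Realize each other coordinate as $\zeta=\Phi^{-1}(U\Phi(w))$ with $U$ uniform. Then $d\zeta/dw=\lambda(w)/\lambda(\zeta)\le1$. So every gap $w-\zeta$ grows with $w$, and hence so does $a_1(t)$.

As a function of one ratio $v=\zeta/w$, the function $q$ is convex, nondecreasing, and constant for $v\le0$. It is therefore a constant plus a nonnegative mixture of the functions $(v-a)_+$ with $a\in[0,1)$. By changing one coordinate at a time, it suffices to show that $\mathbb E(\zeta/w-a)_+$ is nonincreasing in $w$. With $y=aw$,
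$$w\frac d{dw}\mathbb E\Big(\frac\zeta w-a\Big)_+=\mathbb E\Big[\frac{d\zeta}{dw}-\frac\zeta w;\ \zeta>y\Big]\le\frac{\varphi(w)\big(1+w(w-y)\big)-\varphi(y)}{w\,\Phi(w)}.$$
The numerator is nonpositive for $y\in[1,w]$, since $\varphi$ is convex there and lies above its tangent at $w$. It is nonpositive at $y=0$, since $1+w^2\le e^{w^2/2}$ for $w\ge2$. Concavity of $\varphi$ on $[0,1]$ covers the remaining values. ∎

**Lemma C.2.** $\mathbb E[h(1+M);\mathcal B]\le n^{-\delta/5}\,\mathbb Eh$.

*Proof.* Let $\mathbb P_h$ be the probability measure with density $h/\mathbb Eh$ relative to the Gaussian measure. Put $A_p=\mathbb E_h\sum_{z_j>0}z_j^p$. For $p\ge0$, the field $\xi_j=r(z_j)^{p+1}$ satisfies, on $\{M>0\}$,
$$\langle\nabla h,\xi\rangle=\sum_j\psi_j\,r(z_j)^{p+1}-M^{p+1}\le M^p(f-M)\le h\sum_{z_j>0}z_j^p .$$
It vanishes on $\{M=0\}$. Gaussian integration by parts gives
$$\mathbb E[h\langle z,\xi\rangle]=\mathbb E[h\operatorname{div}\xi]+\mathbb E\langle\nabla h,\xi\rangle,$$
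so $A_{p+2}\le(p+2)A_p$. Since $A_0\le n$, we get $A_{2i}\le2^ii!\,n$. Summing the exponential series yields
$$\mathbb E_h\sum_{z_j>0}e^{(1-\delta)z_j^2/2}\le n/\delta .$$

Jensen's inequality now gives $\mathbb E_hM^2\le2R^2$. Markov's inequality gives
$$\mathbb P_h\big(z_1>(1+\delta)R\big)\le\delta^{-1}n^{-\delta/2},\qquad \mathbb P_h\big(z_K>(1-3\delta)R\big)\le\delta^{-1}n^{7\delta}/K.$$
Given $M=w>w_0$, the event $\{z_J<(1-6\delta)R\}$ is decreasing in the other coordinates. By Harris' inequality and (5), its conditional $\mathbb P_h$-probability is at most $n^{-\delta}$. Thus $\mathbb P_h(\mathcal B)\le3\delta^{-1}n^{-\delta/2}$, and Cauchy–Schwarz finishes the proof. ∎

### C.2 Decomposition

Let $\chi_0(w)$ equal $1$ for $w\le w_0$, equal $0$ for $w\ge w_1$, and equal $(e^{w_1-w}-1)/(e^{\delta R}-1)$ in between. Then
$$|\chi_0'|\le\chi_0+(e^{\delta R}-1)^{-1}. \tag{9}$$
We always evaluate $\chi_0$ at $M$. Put $\chi_1=\min\{1,(1-D)_+\}$ and $\chi=(1-\chi_0)\chi_1$. Split $h$ into
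$$H_0=h\chi_0,\qquad H_1=h(1-\chi_0)(1-\chi_1),\qquad H_2=h\chi .$$
The function $H_1$ vanishes outside $\mathcal B$. By (3), (4) applied to both $f$ and $M$, and Lemma C.2,
$$\mathcal E(H_1,u)\le\ell\,\mathbb E[hu;\mathcal B]\le7\ell R\,\mathbb E[hM;\mathcal B]\le\eta. \tag{10}$$

### C.3 The part with a small maximum

We show that
$$\mathcal E(H_0,u)\le-4\ell\,\mathbb EH_0+\eta. \tag{11}$$
Let $s=\sqrt{1-\rho^2}\ge\sqrt\ell$ and $Y=\rho X+sZ$. For $0<w\le w_1$, define
$$G(w)=\mathbb E[M(Y)\mid M(X)=w]-w.$$
Given $M=w$, the function $T_\rho M$ is nondecreasing in the other coordinates. Harris' inequality therefore gives
$$\mathcal E(H_0,M)\le-\mathbb E[H_0G(M)]. \tag{12}$$

Let $(N,N')$ be a standard normal pair with correlation $\rho$. Given $N'\in(w+3s,w+4s)$, the event $N\le w$ has probability at least $\Phi(-4)$. Hence, conditionally on $M(X)=X_1=w$, each $Y_j$ with $j\ge2$ independently exceeds $w+3s$ with probability at least $cs\,\varphi(w_1+4)\ge2sn^{\delta-1}$. The probability $p$ that at least one of them does so satisfies
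$$p\ge1-\exp(-sn^\delta).$$

*Case $\ell\le R^{-8}$.* The variable $Y_1$ is conditionally independent of the others, has mean $\rho w$, and is at most $w$ with probability at least $1/2$. Since $M(Y)\ge Y_1+(\max_{j\ge2}Y_j-Y_1)_+$,
$$G(w)\ge-\ell w+\tfrac32sp\ge-\ell R+\tfrac34\min\{s,s^2n^\delta\}\ge\tfrac12\ell R^4.$$
Where $H_0\ne0$, (3) and (4) give $f-T_\rho f\le6\ell R^2$. Together with (12), this proves (11).

*Case $\ell>R^{-8}$.* Now $(1-p)(w+3s)\le s$, so $G(w)\ge p(w+3s)-w\ge2s\ge2\ell$. Since $u=2M+h$ and $T_\rho h\ge0$, (12) gives
$$\mathcal E(H_0,u)\le-4\ell\,\mathbb EH_0+\mathbb EF,\qquad F:=h^2\chi_0.$$
The function $F$ vanishes outside $\{M\le w_1\}$, which has measure at most $\exp(-n^\delta)$. The Gaussian isoperimetric inequality bounds the perimeter of a set of measure $a$ below by $\varphi(\Phi^{-1}(a))$. For small $a$ this is at least $a\sqrt{\log(1/a)}$. The coarea formula then gives $\mathbb EF\le n^{-\delta/2}\,\mathbb E\|\nabla F\|$.

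By (3) and (9), $\|\nabla F\|\le CR^2h$. So $\mathbb EF\le CR^2n^{-\delta/2}\,\mathbb Eh\le\eta$, which proves (11).

### C.4 A pointwise inequality on the regular part

Fix a sorted $z$ with $\chi(z)>0$. Then $z_1>w_0$ and $D<1$, so $g_K\ge1$ and $g_J\le8\delta R$. Put $v_j=z_j/z_1$ and
$$S=\sum_{j\ge2}\psi_jv_j=q+1-\psi_1\ge q.$$
We claim that
$$\langle\nabla h,b^u\rangle\le(1+\gamma+17\delta)\,q\,b_1-\tfrac14S(b_1-b_2). \tag{13}$$

Since $\nabla h=\psi-e_1$ and $\psi_1-1=q-S$,
$$\langle\nabla h,b^u\rangle=q\,b^u_1+\sum_{j\ge2}\psi_j\big(b^u_j-v_jb^u_1\big). \tag{14}$$
Apply Lemma A.1 to the field that keeps only the $J$ top-ranked entries of $\psi$, and bound the remaining entries by (6). Lemma A.3 gives $b_1\ge\ell n^{-9\delta}$, so
$$b^f_1\le(1+8\delta)\gamma b_1+2\gamma\ell/J\le(\gamma+17\delta)b_1.$$
This bounds the first term of (14) as required. It also gives $b_1^u\le4b_1$.

For $2\le j\le J$, we have $1-v_j\le10\delta\min\{1,g_j\}$ and $b^f_j\le b^f_1$. By Lemma A.3, for small $\delta$,
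$$b^u_j-v_jb^u_1\le-(b_1-b_j)+4(1-v_j)b_1\le-\tfrac12(b_1-b_j)\le-\tfrac14v_j(b_1-b_2)-\tfrac14(b_1-b_j).$$
For $j>J$ with $\psi_j>0$, we have $v_j\ge0$, so $b^u_j-v_jb^u_1\le b^u_j-v_j(b_1-b_2)$. The sum in (14) is therefore at most
$$-\tfrac14S(b_1-b_2)-\tfrac14\psi_J\sum_{j=K}^J(b_1-b_j)+\psi_J\|b^u\|_1 .$$
By Lemma A.3, $\sum_{j=K}^J(b_1-b_j)\ge c\ell n^{\delta}$. By (3), $\|b^u\|_1\le7\ell R$. So the last two terms have a nonpositive sum, and (13) follows.

### C.5 Integrating the gain

Let $\tilde\chi=(1-\chi_0)1_{\{D\le0\}}$, so that $\tilde\chi\le\chi\le\tilde\chi+1_{\mathcal B}$. We claim that
$$\mathbb E[\chi S(b_1-b_2)]\ge c\,\mathbb E[\tilde\chi\,q\,\beta]. \tag{15}$$

Fix $z_2>\dots>z_n$ and regard all quantities as functions of $g=z_1-z_2>0$. Put $\omega=\chi\beta\varphi(z_1)$ and $\tilde\omega=\tilde\chi\beta\varphi(z_1)$. Suppose $\tilde\omega(g)>0$, so that $1\le z_1\le(1+\delta)R$. Then
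$$\tilde\omega(g)\le C\omega(g')\qquad\text{for }g\le g'\le g+1/R.$$
Indeed, $\beta$ and $1-\chi_0$ are nondecreasing in $g$, the function $D$ rises by at most $1/R$, and $\varphi(z_1)$ changes by a bounded factor.

Since $\partial q/\partial z_1=-S/z_1$ and $q\le S$, we also have
$$q(g)\le S(g+1/R)+\int_g^{g+1/R}S(g')\,dg'.$$
Use this for $g\le1/R$, and use $q\le S$ for $g>1/R$. Fubini's theorem gives
$$\int_0^\infty q\tilde\omega\,dg\le C\int_{1/R}^\infty S\omega\,dg+C\int_0^{2/R}gS\omega\,dg\le C\int_0^\infty\min\{1,Rg\}\,S\omega\,dg.$$
Now apply the second inequality of Lemma A.3 and integrate over the other coordinates. This proves (15).

### C.6 Completing the proof

By (2),
$$\mathcal E(H_2,u)=\mathbb E[\chi\langle\nabla h,b^u\rangle]+\mathbb E[h\langle\nabla\chi,b^u\rangle].$$
Every entry of $b^u$ lies in $[0,2\ell]$, and $\|\nabla\chi\|_1\le|\chi_0'|+1_{\mathcal B}$. By (9) and Lemma C.2, the second term is at most $2\ell\,\mathbb EH_0+\eta$.

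By (13), (15) and Lemma C.2, the first term is at most $\mathbb E[\tilde\chi qB]+\eta$, where
$$B=(1+\gamma+17\delta)b_1-c\beta.$$
We may take $c\le1$, so that $B$ is a nonnegative mixture of the functions $a_1(t)$. Lemma C.1 then gives
$$\mathbb E[\tilde\chi qB]\le\mathbb E[qB;M>w_0]\le\big((1+\gamma+17\delta)V-cV_0\big)\frac{\mathbb E[q;M>w_0]}{\mathbb P(M>w_0)}.$$
Since $\mathbb E[q;M>w_0]\le\mathbb E[hM]/w_0^2$, the last fraction is at most $(1+5\delta)\varepsilon$ by (1). Lemma A.2 gives $V_0\ge cV$. Hence, for an absolute constant $c_1\in(0,1)$ and all sufficiently small $\delta$,
$$\mathcal E(H_2,u)\le(1+\gamma-2c_1)V\varepsilon+2\ell\,\mathbb EH_0+2\eta .$$

Adding (10) and (11), we obtain
$$\mathcal E(h,u)\le(1+\gamma-2c_1)V\varepsilon-2\ell\,\mathbb EH_0+4\eta.$$
Finally, $\mathbb Eh\le\mathbb EH_0+\mathbb E[hM]/w_0\le\mathbb EH_0+2R\varepsilon$. Since $V\ge c\ell/R^2$, this gives $4\eta\le\ell\,\mathbb EH_0+c_1V\varepsilon$ for large $n$. Proposition B.1 follows. ∎

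## D Proof of Theorem 4.2 and Corollary 4.3

*Proof.* For $\rho\in[0,1)$ we have $1-\kappa_{\mathcal M}(\rho)=V/\mathbb EM^2$. The uniform estimate follows from Lemma A.2 and (1).

Now fix $\rho\in[0,1)$. By (2),
$$V=\operatorname{Var}M-\int_0^\rho\mathbb E\langle\nabla M,T_t\nabla M\rangle\,dt.$$
The integrand is at most the probability that two $t$-correlated Gaussian vectors have the same maximizing coordinate. If they do, then either one of the two maxima is at most $\tau$, or some coordinate of their sum exceeds $2\tau$. So the integrand is at most
$$2\Phi(\tau)^n+ne^{-\tau^2/(1+\rho)}.$$
With $\tau^2=\frac{3+\rho}2\log n$, this is polynomially small in $n$. By (1), $1-\kappa_{\mathcal M}(\rho)\sim\pi^2/(6R^4)=\pi^2/(24\log^2n)$.

Identity (2) also holds for negative $\rho$. For $t\in(-1,0)$ and any convex pooling, Lemma A.1 shows that $T_t\psi(z)=T_{|t|}\psi(-z)$ is ordered oppositely to $\psi(z)$. Chebyshev's sum inequality and (3) give
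$$0\le\langle\psi,T_t\psi\rangle\le P(\mathbf 1)^2/n\le2\pi\,\mathbb Ef^2/n.$$
Integrating over $t\in(\rho,0)$ yields
$$\kappa_P(0)-2\pi/n\le\kappa_P(\rho)\le\kappa_P(0)\qquad(-1\le\rho<0).$$
Taking $P=\mathcal M$ completes the proof of Theorem 4.2. For general $P$, Theorem 4.1 gives
$$\kappa_P(\rho)\ge\kappa_{\mathcal M}(0)-2\pi/n\ge\kappa_{\mathcal M}(\rho)-2\pi/n.$$
The formula for the supremum follows from this bound and the two theorems. ∎

## E Proof of Theorem 4.4

We use the following consequence of Theorem 2 of Arratia, Goldstein & Gordon (1989). Let $(I_\alpha)$ be countably many indicators with finite total mean. Suppose each $I_\alpha$ is independent of the family indexed outside a set $B_\alpha\ni\alpha$. Then the total variation distance from $(I_\alpha)$ to independent Poisson variables with the same means is at most
$$4\sum_\alpha\sum_{\alpha'\in B_\alpha}\mathbb EI_\alpha\,\mathbb EI_{\alpha'}+4\sum_\alpha\sum_{\alpha'\in B_\alpha\setminus\{\alpha\}}\mathbb E[I_\alpha I_{\alpha'}].$$

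*Proof.* Condition on $W$ and put $X=(W*x)/\|W\|$. Each $X_i$ is standard normal and is independent of the coordinates outside a neighborhood of at most $4k^2$ sites.

A nonzero finitely supported array differs from each of its nontrivial shifts. By compactness, for $d\ge2k$, distinct coordinates of $X$ have correlation at most some $\rho_k\in[0,1)$, uniformly in $W$ and $d$. Choose $\theta>0$ with $2(1-\theta)>1+\rho_k$. Set
$$\tau^2=2(1-\theta)\log n,\qquad \Delta=\tau/\lceil n^{\theta/4}\rceil.$$
Let $X'$ have i.i.d. standard normal coordinates. Write $N(a)$ and $N'(a)$ for the numbers of coordinates of $X$ and $X'$ exceeding $a$. Call the nonnegative multiples of $\Delta$ grid points.

Apply the Poisson bound to the indicators of $X_i\in(a,a+\Delta]$, indexed by sites $i$ and grid points $a\ge\tau$. Take $B_\alpha$ to consist of all indices at sites in the neighborhood of $i$. The bound is at most
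$$16k^2n\big(e^{-\tau^2}+e^{-\tau^2/(1+\rho_k)}\big),$$
which is polynomially small. The same holds for $X'$, with the same Poisson means. We can therefore couple $X$ and $X'$ so that, except with polynomially small probability, $N(a)=N'(a)$ at every grid point $a\ge\tau$.

At grid points $a\le\tau$, both counts have mean $\mu(a)=n(1-\Phi(a))\ge n^{\theta-o(1)}$ and variance at most $4k^2\mu(a)$. By Chebyshev's inequality and a union bound, all these counts lie within a factor $1\pm\Delta/10$ of their means, except with probability $n^{-\theta/4+o(1)}$. Moreover $\mu(a+\Delta)\le e^{-\Delta/2}\mu(a)$.

Outside the exceptional events, it follows that $N(a+\Delta)\le N'(a)$ and $N'(a+\Delta)\le N(a)$ at every grid point. The sorted vectors $r(X)$ and $r(X')$ then differ by at most $2\Delta$ in each entry. On the exceptional events, we use Cauchy–Schwarz and $\mathbb E\|X\|_\infty^4+\mathbb E\|X'\|_\infty^4\le C\log^2n$.

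The pooling $P$ is permutation invariant and is $P(\mathbf 1)$-Lipschitz in the maximum norm. By (3), there is $c_k'>0$ such that
$$\big(\mathbb E|f(X)-f(X')|^2\big)^{1/2}\le n^{-c_k'}\,\mathbb Ef(X')$$
for all large $d$, uniformly in $W$ and $P$. So the first two moments of $f(X)$ agree with those of $f(X')$ up to factors $1+O(n^{-c_k'})$. Since $x$ and $y$ are independent,
$$\mathcal C_P=\frac{\mathbb E\big[\|W\|^2\,(\mathbb E[f(X)\mid W])^2\big]}{\mathbb E\big[\|W\|^2\,\mathbb E[f(X)^2\mid W]\big]}=\kappa_P(0)+O(n^{-c_k'}).$$
This proves the first claim with $c_k=c_k'/2$. The second follows from Theorem 4.2, Corollary 4.3 and $n=d^2$. ∎
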